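# Color-Blind Stopping Rules for Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a coloring of the $n$ states of an irreducible Markov chain, and consider randomized stopping rules which know the transition matrix but see only the colors of the states visited. With $n$ colors, the stationary distribution $\pi$ can be reached exactly in expected time at most $T_{\rm mix}$. With one color it can be approximated, but in general not reached.

We determine the worst-case cost of exactness between these extremes. For every chain and every $2\le k\le n$ there is a $k$-coloring with which $\pi$ is reached exactly, from any start, in expected time $O(T_{\rm mix}\,n/k)$. Conversely, for every $\varepsilon>0$ there are symmetric chains on which every $k$-coloring and every starting state require expected time at least $(1-\varepsilon)T_{\rm mix}(n-1)/k$.

We also consider rules which recognize a single state and nothing else. With a suitable choice of that state, they reach $\pi$ in expected time $O(C)$, where $C$ is Kemeny's constant. For almost every chain, such a rule needs expected time at least $C$ when started at the state it recognizes.

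## 1 Introduction

Lovász and Winkler [7] studied rules for stopping a Markov chain so that its final state has exactly the stationary distribution $\pi$. The least expected time in which this can be done, from the worst starting state, is their mixing time $T_{\rm mix}$. Their optimal rules may look at the identity of the current state. They also considered *blind* rules, which look at nothing. A blind rule can come within $\varepsilon$ of $\pi$ in time $O(T_{\rm mix}\log(1/\varepsilon))$. However, one positive eigenvalue other than 1 is enough to prevent it from reaching $\pi$ exactly from some start.

How much, then, must an exact rule be able to see? Suppose that we may paint the states once and for all with $k$ colors, after which the rule is shown only colors. It is not obvious that a bounded number of colors suffices at any price. On the other hand, the error of a blind rule decays exponentially, so one might expect that a little information would remove it cheaply.

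We show that two colors always suffice, but that exactness is not cheap. For $2\le k\le n$, the time needed with the best $k$-coloring is, in the worst case over $n$-state chains,
$$\Theta(T_{\rm mix}\,n/k).$$
The upper bound (Theorem 7.2) holds for every irreducible chain. It needs no reversibility, aperiodicity or lower bound on $\pi$, and one coloring and one rule serve all starting states. The lower bound (Theorem 3.2) holds for arbitrarily small perturbations of a lazy walk on the complete graph, even if the coloring is chosen to suit the starting state. Thus in the worst case, a rule which mixes exactly in time $O(T_{\rm mix})$ needs a linear number of colors.

For rules that recognize just one state we obtain an answer chain by chain. The "naive" rule of [7], which draws a target from $\pi$ and walks until it gets there, has a mean length $C$ independent of the start. We show that watching one well-chosen state achieves $\pi$ in expected time at most $56C$. For almost every chain, no rule which watches only its starting state is faster than the naive rule (Theorem 4.2 and Corollary 4.3).

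As far as we know, only the cases $k=1$ and $k=n$ of this problem have been treated before. The closest earlier result is the "chain rule" of [7], which is optimal and needs to see only whether the walk is in a certain set; see also Oliveira [11] and Peres and Sousi [12]. That set is drawn at random, and our lower bound shows that fixing it can cost a factor of order $n$.

The complementary problem, in which the states are visible but the transition probabilities are unknown, was studied by Lovász and Winkler [8] and by Propp and Wilson [13]. Göbel et al. [3] turn rapid mixing into perfect sampling, and Hobert and Robert [4] and Lee et al. [6] use regeneration at an atom, but these samplers have access to the full state. White [15] asks that only a function of the state be stationary, whereas we observe only a function and ask that the whole state be stationary.

Throughout we count steps of the chain. Our colorings and rules depend on the transition matrix, and we make no claim about the cost of computing them.

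## 2 Notation and Preliminaries

Let $M=\{p_{ij}\}$ be an irreducible transition matrix on a set $S$ of $n\ge2$ states. Distributions are row vectors, functions are column vectors, and $\Pi$ is the matrix with every row equal to $\pi$. The distribution concentrated at $s$ is written $\delta_s$, or simply $s$. All implied constants are absolute.

A *stopping rule* $\Gamma$ is a randomized stopping time for the walk $w_0,w_1,\ldots$. It is a rule *from $\sigma$ to $\tau$* if $w_\Gamma$ has distribution $\tau$ when $w_0$ has distribution $\sigma$. The least mean length of such a rule is $H(\sigma,\tau)$, so that $H(i,j)$ is the usual hitting time. We put
$$T=T_{\rm mix}=\max_s H(s,\pi),\qquad C=\sum_j\pi_jH(i,j).$$
The second quantity, Kemeny's constant, does not depend on $i$.

The *exit frequency* $x_j$ of a rule is the expected number of times $t<\Gamma$ with $w_t=j$. We use two facts from [7, Section 4]: every rule of finite mean length from $\sigma$ to $\tau$ satisfies
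$$x(I-M)=\sigma-\tau \tag{1}$$
and
$$x_j=\pi_j\bigl(\mathrm E\Gamma+H(\tau,j)-H(\sigma,j)\bigr). \tag{2}$$
For an optimal rule from $s$ to $\pi$, (2) gives $\pi_sH(\pi,s)\le x_s\le T$. Since $\sum_s\pi_sH(\pi,s)=C$, we obtain the last of the inequalities
$$1/2\le T\le C\le nT. \tag{3}$$
The first holds because some $\pi_s$ is at most $1/2$, and the second comes from the naive rule.

**Definition.** A *$k$-coloring* is any map $c:S\to\{1,\ldots,k\}$. A *$c$-rule* is a stopping rule whose probability of continuing after $w_0,\ldots,w_t$ depends only on $c(w_0),\ldots,c(w_t)$. We denote by $H_c(s,\pi)$ the infimum of the mean lengths of $c$-rules from $s$ to $\pi$, which is infinite if there are none.

Equivalently, a $c$-rule is any procedure that decides when to stop from the colors seen and its own private randomness.

## 3 A Lower Bound

The difficulty for a $c$-rule is that it must treat all states of one color alike. The following lemma measures what this costs.

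**Lemma 3.1** *Let $Q$ be a nonnegative $m\times m$ matrix with spectral radius less than 1, and let $v,vQ,\ldots,vQ^{m-1}$ be linearly independent. If $a_t\ge0$ and $\sum_{t\ge0}a_tvQ^t=v(I-Q)^{-1}$, then*
$$\sum_t a_t\ge \operatorname{tr}(I-Q)^{-1}.$$

**Proof.** The function
$$g(z)=z^m\frac{\det(I-Q)}{\det(I-zQ)}=z^m\exp\sum_{t\ge1}\frac{z^t-1}{t}\operatorname{tr}Q^t$$
has nonnegative coefficients and $g(1)=1$. It is therefore the generating function of a random variable $Z$, whose mean is $m+\sum_{t\ge1}\operatorname{tr}Q^t=\operatorname{tr}(I-Q)^{-1}$. The numbers $u_t=\Pr(Z>t)$ have generating function $(1-g(z))/(1-z)$, which is a polynomial of degree less than $m$ divided by $\det(I-zQ)$.

The linear map $f\mapsto\det(I-zQ)\,v(I-zQ)^{-1}f$ takes $\mathbb R^m$ to the polynomials of degree less than $m$. By hypothesis it is injective, hence onto. So there is an $f$ with $u_t=vQ^tf$ for all $t$, and
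$$\sum_ta_t\ \ge\ \sum_ta_tu_t=v(I-Q)^{-1}f=\sum_tu_t=\mathrm EZ.\qquad\square$$

The function $g$ is familiar from the running time of Wilson's spanning tree algorithm; see [9, 13].

Now fix $\theta,\varepsilon\in(0,1)$ and choose *distinct* numbers $\mu_1,\ldots,\mu_n$ in $[(1-\varepsilon)\theta,\theta]$, with average $\bar\mu$. From state $i$, the chain *jumps* with probability $\mu_i$ and otherwise stays where it is. A jump lands at $j$ (possibly $j=i$) with probability $\mu_j/(n\bar\mu)$. The transition matrix is symmetric, so $\pi$ is uniform.

**Theorem 3.2** *This chain has $1/(2\theta)\le T\le 1/((1-\varepsilon)^2\theta)$. For every $k$, every $k$-coloring $c$ and every state $s$,*
$$H_c(s,\pi)\ge(1-\varepsilon)^3\,T\,\frac{n-1}{k}.$$

**Proof.** A rule which sees everything can stop, after a jump to $j$, with probability $(1-\varepsilon)\theta/\mu_j$. (It uses its own coins to decide which repetitions of a state count as jumps.) The result is uniform, and each step ends the walk with probability at least $(1-\varepsilon)^2\theta$. In the other direction, a rule from $s$ to $\pi$ must leave $s$ with probability at least $1/2$, so $\theta\,\mathrm E\Gamma\ge1/2$. This proves the bounds on $T$.

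Let $\Gamma$ be a $c$-rule from $s$ to $\pi$. Some color, say red, is carried by a set $V$ of $m\ge(n-1)/k$ states other than $s$. For a finite walk $w$, let $\alpha(w)$ be the probability that $w$ occurs, the rule continues past it, and the next step is a jump. Then $\sum_w\alpha(w)\le\theta\,\mathrm E\Gamma$.

Let $\gamma(w,t)$ be the probability that the rule, having continued past $w$ and being shown only red from then on, stops at the $(t+1)$-st of these red states. Then $\sum_t\gamma(w,t)\le1$. Hence the numbers $b_t=\sum_w\alpha(w)\gamma(w,t)$ have sum at most $\theta\,\mathrm E\Gamma$.

A walk which stops at $j\in V$ has made at least one jump. Decomposing at the last one gives
$$\frac1n=\frac{\mu_j}{n\bar\mu}\sum_tb_t(1-\mu_j)^t\qquad(j\in V).$$
Apply Lemma 3.1 with $Q=\operatorname{diag}(1-\mu_j)_{j\in V}$, $v=(1,\ldots,1)$ and $a_t=b_t/\bar\mu$. The independence hypothesis holds because the $\mu_j$ are distinct. We get
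$$\frac{\theta\,\mathrm E\Gamma}{\bar\mu}\ge\sum_{j\in V}\frac1{\mu_j}\ge\frac m\theta,$$
and so $\mathrm E\Gamma\ge(1-\varepsilon)m/\theta\ge(1-\varepsilon)^3mT$. $\square$

Compare the unperturbed chain, with all $\mu_i=\theta$ and $n$ even. Color half the states red and half blue, and stop at the first or the second change of color according to a fair coin. This gives $\pi$ exactly, in mean time $3/\theta$. An arbitrarily small perturbation thus raises the cost by a factor of order $n$.

## 4 Watching a Single State

Lemma 3.1 is always sharp up to a constant factor. The proof uses a Blaschke product, a device borrowed from Newman's work on Müntz polynomials [10].

**Lemma 4.1** *Let $Q$ be a nonnegative $m\times m$ matrix with spectral radius less than 1, and let $\Lambda=\operatorname{tr}(I-Q)^{-1}$. There are $a_t\ge0$ with $\sum_ta_tQ^t=(I-Q)^{-1}$ and $\sum_ta_t\le26\Lambda$.*

**Proof.** Note that $\Lambda\ge m\ge 1$. Put $R^2=1+1/\Lambda$ and
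$$B(z)=\frac{\det(zI-Q)}{\det(I-Q)}\cdot\frac{\det(R^2I-Q)}{\det(R^2I-zQ)}.$$
Then $B$ is analytic for $|z|\le R$ and $B(1)=1$. Also $B(Q)=0$, by the Cayley–Hamilton theorem. On the circle $|z|=R$ we have $R^2I-zQ=z(\bar zI-Q)$, and therefore
$$|B(z)|=R^m\frac{\det(I-R^{-2}Q)}{\det(I-Q)}=R^m\exp\sum_{t\ge1}\frac{1-R^{-2t}}{t}\operatorname{tr}Q^t\le R^{2\Lambda}\le e.$$
Here we used $1-R^{-2t}\le2t\ln R$ and $\operatorname{tr}Q^t\ge0$.

Write $(1-B(z))/(1-z)=g(z)=\sum_u g_uz^u$. The mean of $|1-z|^{-2}$ on the circle $|z|=R$ is $1/(R^2-1)=\Lambda$, so Parseval's identity gives $\sum_ug_u^2R^{2u}\le16\Lambda$. Define $\alpha$ by $1/\alpha=1+1/(12\Lambda)$. Then $\alpha^{-2}\le1+1/(5\Lambda)$, whence $1-(\alpha R)^{-2}\ge2/(5\Lambda)$. By Cauchy–Schwarz,
$$\sum_u\alpha^{-u}|g_u|\le\sqrt{16\Lambda}\,\sqrt{5\Lambda/2}<12\Lambda .$$

Now let
$$F(z)=\sum_ta_tz^t=\frac{1+(1-\alpha)z\,g(z)}{1-\alpha z}.$$
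We have $1-(1-z)F(z)=(1-\alpha)zB(z)/(1-\alpha z)$, so $F(Q)=(I-Q)^{-1}$. Moreover
$$a_t=\alpha^t\Bigl(1+\frac1{12\Lambda}\sum_{u<t}\alpha^{-u}g_u\Bigr)$$
lies between $0$ and $2\alpha^t$. Hence $\sum_t a_t\le2(12\Lambda+1)\le26\Lambda$. $\square$

Let $c_s$ be the 2-coloring which distinguishes $s$ from all other states.

**Theorem 4.2** *(a) For every chain and every state $s$, $H_{c_s}(s,\pi)\le27\,(C+H(\pi,s))$.*

*(b) If $\delta_s,\delta_sM,\ldots,\delta_sM^{n-1}$ are linearly independent, then $H_{c_s}(s,\pi)\ge C$.*

**Proof.** Let $Q$ be $M$ with row and column $s$ deleted, and let $v=(p_{sj})_{j\ne s}$. The restriction of $\pi$ to $S\setminus\{s\}$ is $\pi_sv(I-Q)^{-1}$. By (2), applied to the rule "walk from $j$ until $s$ is hit,"
$$\Lambda:=\operatorname{tr}(I-Q)^{-1}=\sum_j\pi_j\bigl(H(j,s)+H(s,j)\bigr)=H(\pi,s)+C .$$

(a) Take $a_t$ from Lemma 4.1, and put $Z=1+\sum_ta_t\le27\Lambda$. Each visit to $s$ begins a round. In a round we stop at once with probability $1/Z$. With probability $a_t/Z$ we decide instead to stop $t+1$ steps later, unless the walk has returned to $s$ by then.

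The probabilities of stopping at the various states in a given round form the vector
$$\frac1Z\Bigl(\delta_s+\sum_ta_tvQ^t\Bigr)=\frac{\pi}{\pi_sZ}.$$
So the rule achieves $\pi$ and uses $\pi_sZ$ rounds on average. A complete excursion from $s$ has mean length $1/\pi_s$, and Wald's identity gives $\mathrm E\Gamma\le Z$.

(b) The span of $\delta_s$ and the vectors $vQ^t$ is invariant under $M$, so by hypothesis it is the whole space. By Cayley–Hamilton, $v,\ldots,vQ^{n-2}$ are then independent.

Let $\Gamma$ be a $c_s$-rule from $s$ to $\pi$ with finite mean. Decompose at the last visit to $s$, as we did at the last jump in Theorem 3.2. This gives numbers $b_t\ge0$ with
$$\sum_tb_tvQ^t=\pi_sv(I-Q)^{-1},\qquad\sum_tb_t\le x_s.$$
Lemma 3.1 yields $x_s\ge\pi_s\Lambda$, while $x_s=\pi_s(\mathrm E\Gamma+H(\pi,s))$ by (2). Hence $\mathrm E\Gamma\ge C$. $\square$

The hypothesis of (b) says that a certain polynomial in the $p_{ij}$ is nonzero, and it holds for the directed cycle. It therefore holds at every $s$ for Lebesgue-almost every transition matrix.

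**Corollary 4.3** *Every chain has a state $s$ and a $c_s$-rule which achieves $\pi$ from every start, with mean length at most $56C\le56nT$.*

**Proof.** Since $\sum_s\pi_sH(\pi,s)=C$, we may choose $s$ with $H(\pi,s)\le C$. Walk to $s$, which from $i$ takes $H(i,s)\le H(i,\pi)+H(\pi,s)\le2C$ steps on average. Then use the rule constructed in (a). $\square$

## 5 Revealing Colorings

To gain a factor of $k$ we need a different method. We will walk blindly until the error is exponentially small, and then cancel it by accepting or rejecting the outcome according to the colors seen. This section identifies a property of the coloring which makes the cancellation possible.

The first lemma is a variant of [7, Theorem 7.2]; we include a proof. A *stride* consists of $Z$ steps of the chain, where $Z$ is chosen independently with $\Pr(Z=t)=\eta(1-\eta)^t$ for $t\ge0$, and $\eta=1/(48T)$. Its mean length is less than $48T$. Let $K$ be its transition matrix.

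**Lemma 5.1** *We have $K\ge\frac{15}{16}\Pi$ entrywise.*

**Proof.** Let $\Gamma_s$ be an optimal rule from $s$ to $\pi$. Form a matrix $X\geq 0$ whose row $s$ is the vector of exit frequencies of $\Gamma_s$ plus $(T-\mathrm E\Gamma_s)\pi$. The rows of $X$ sum to $T$, and $X(I-M)=I-\Pi$ by (1). It follows that $\pi X=T\pi$. Since $(1-\eta)(I-M)K=\eta(I-K)$,
$$K-\Pi=X(I-M)K=\frac{\eta}{1-\eta}X(I-K)\le2\eta X.$$
Start at $s$, and let $\zeta_j=\Pr(Z<\Gamma_s,\ w_{\Gamma_s}=j)$. Then $\zeta\le\pi$ and $\sum_j\zeta_j\le\eta T$, so
$$\zeta K\le\eta T\pi+2\eta\,\pi X=\pi/16.$$
As $Z$ is memoryless, $\delta_sK\ge(\pi-\zeta)K\ge\frac{15}{16}\pi$. $\square$

Thus $K=\frac{15}{16}\Pi+\frac1{16}K'$, where $K'$ is stochastic and $\pi K'=\pi$. Put $A=K-\Pi$, so that $A^t=K^t-\Pi$ for $t\ge1$. For real or complex $f$, let $\|f\|=\sum_i\pi_i|f_i|$. Then
$$\|Af\|\le\|f\|/8. \tag{4}$$
For a polynomial $P$, let $|P|$ be the sum of the absolute values of its coefficients.

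Given a coloring, let $D_a$ be the diagonal 0-1 matrix which selects the states of color $a$. Given also a positive integer $r$, put
$$[f]=\max_{0\le t<r}\ \sum_a|\pi D_aA^tf| .$$
This measures how strongly $f$ is correlated, in the stationary walk, with the colors seen fewer than $r$ strides earlier.

**Definition.** A coloring is *$r$-revealing* if for every real $f$ supported on a single color class there is a polynomial $P$ of degree less than $r$ with $|P|=1$ and
$$\|P(A)f\|\le8^r[f].$$

In other words, a function which the colors hardly detect must nearly satisfy a short recurrence. Every refinement of an $r$-revealing coloring is $r$-revealing.

**Theorem 5.2** *Suppose that $c$ is $r$-revealing, and that the states which have a color to themselves have total stationary probability at least $1/r$. Then some $c$-rule achieves $\pi$ from every start, with mean length $O(rT)$.*

**Proof.** We look at the walk only at the ends of strides, so that it becomes a chain with matrix $K$. Let $S_1$ be the set of states with a color to themselves, let $\rho=\pi(S_1)$, and let $\sigma$ be $\pi$ conditioned on $S_1$.

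*Step 1: reaching $\sigma$.* By Lemma 5.1, the expected wait for a visit or a return to $S_1$ is at most $2r$ strides. Start at $i\in S_1$, and let $\Delta\ge1$ be the number of strides until the return.

Since $K^t\le\Pi+16^{-t}K'^t$, we have $\Pr(\Delta\le t)\le t\rho+1/15$. Thus $\Pr(\Delta>t)\ge13/30$ for $0\le t\le1/(2\rho)$, and $\mathrm E\Delta\ge13/(60\rho)$. Every stride ends at $j$ with conditional probability at least $\frac{15}{16}\pi_j$. So the probability $\kappa_{ij}$ that the return takes place at $j\in S_1$ satisfies
$$\kappa_{ij}\ge\tfrac{15}{16}\pi_j\,\mathrm E\Delta\ge\sigma_j/5 .$$
Accept a return from $i$ to $j$ with probability $\sigma_j/(5\kappa_{ij})$; the rule can do this because it recognizes $i$ and $j$. Each return is then accepted with probability $1/5$, and the accepted state has distribution $\sigma$. So we reach $\sigma$ from any start in at most $12r$ strides on average.

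*Step 2: the error of a blind walk.* Let $L=13r$. We claim that for every real $f$ supported on one color class,
$$|\sigma A^Lf|\le8^{-r}[f]. \tag{5}$$
Take $P$ from the definition. Let $\lambda_1,\ldots,\lambda_d$ be those of its roots, with multiplicity, which have modulus at most $1/4$. Put $P_1(z)=\prod_{i\le d}(z-\lambda_i)$.

For any other root $\lambda$ and any function $g$, (4) gives
$$\|(A-\lambda I)g\|\ge(|\lambda|-\tfrac18)\|g\|\ge\tfrac1{10}(1+|\lambda|)\|g\|.$$
If $p_0$ is the leading coefficient of $P$, then $1=|P|\le|p_0|(5/4)^d\prod(1+|\lambda|)$, the product being over these other roots. Combining the two estimates,
$$\|P_1(A)f\|\le10^r\|P(A)f\|\le80^r[f].$$

Newton's interpolation formula writes $z^L=U(z)P_1(z)+W(z)$, with
$$U(z)=h_{L-d}(\lambda_1,\ldots,\lambda_d,z),\qquad W(z)=\sum_{j=0}^{d-1}h_{L-j}(\lambda_1,\ldots,\lambda_{j+1})\prod_{i\le j}(z-\lambda_i).$$
Here $h_\ell$ is the complete homogeneous symmetric polynomial of degree $\ell$. In $j+1$ variables, $h_{L-j}$ has $\binom Lj\le2^L$ terms. Hence $|W|\le5^r2^{-L}$, and $U(A)$ has operator norm at most $4^r2^{-L}$.

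Since $\rho\ge1/r$, we have $|\sigma g|\le r\|g\|$ for every $g$, and $|\sigma A^tf|\le r[f]$ for $t<r$. Therefore
$$|\sigma A^Lf|\le r\,2^{-L}(320^r+5^r)[f]\le2^{10r-L}[f],$$
which is (5).

*Step 3: expressing the error through colors.* By (5) and the Hahn–Banach theorem, for each color $b$ there are real numbers $\beta_t(a,b)$ such that
$$\sigma A^LD_b=\sum_{t<r}\sum_a\beta_t(a,b)\,\pi D_aA^tD_b,\qquad\sum_{t<r}\max_a|\beta_t(a,b)|\le8^{-r}.$$
For $t\ge1$, substitute $A^t=K^t-\Pi$. We have $\pi D_a\Pi D_b=\pi(c^{-1}(a))\,\pi D_b$, so the terms involving $\Pi$ can be absorbed into the term with $t=0$. Summing over $b$, we obtain
$$\sigma K^L=\pi(I+E),\qquad E=\sum_{t<r}\sum_{a,b}\beta'_t(a,b)D_aK^tD_b, \tag{6}$$
where all $|\beta'_t(a,b)|\le8^{-r}$.

Call a sequence $\phi$ of real functions $\phi_t(a_0,\ldots,a_t)$ of colors a *weight*. Its norm is $\sum_t2^t\max|\phi_t|$. To a weight of finite norm we associate the matrix
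$$\hat\phi=\sum_{t\ge0}\ \sum_{a_0,\ldots,a_t}\phi_t(a_0,\ldots,a_t)\,D_{a_0}KD_{a_1}\cdots KD_{a_t}.$$
The product
$$(\phi\phi')_t(a_0,\ldots,a_t)=\sum_{u\le t}\phi_u(a_0,\ldots,a_u)\,\phi'_{t-u}(a_u,\ldots,a_t)$$
corresponds to the product of matrices, and the norm is submultiplicative. By (6), $E$ comes from a weight of norm at most $2^r8^{-r}\le1/4$. Summing a geometric series, we get $(I+E)^{-1}=I+\hat\psi$ for a weight $\psi$ of norm at most $1/3$.

*Step 4: the rule.* A trial runs as follows. Reach $\sigma$ by Step 1, and take $L$ strides. Choose $u\ge0$ with probability $2^{-u-1}$, and take $u$ more strides. Let $a_0$ be the color before these last strides, and $a_1,\ldots,a_u$ the colors after each of them. Stop with probability
$$\frac34\Bigl(1+\sum_{t\le u}2^t\psi_t(a_0,\ldots,a_t)\Bigr),$$
which lies in $[1/2,1]$. Otherwise begin a new trial.

Wherever a trial begins, the probabilities that it stops at the various states form the vector
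$$\frac34\,\sigma K^L(I+\hat\psi)\sum_{j\ge0}2^{-j-1}K^j=\frac34\,\pi\sum_{j\ge0}2^{-j-1}K^j=\frac34\,\pi .$$
So the rule achieves $\pi$. It uses $4/3$ trials on average, each of at most $25r+1$ strides on average. Wald's identity now gives mean length $O(rT)$. $\square$

## 6 Random Signs

We will obtain a revealing coloring by cutting $S$ into blocks of size at most $q$ and splitting each block according to random signs. The signs must work for all functions on a block at once, and the estimates must not depend on $n$ or on the sizes of the entries of $A$. Throughout this section,
$$r=32q,\qquad N=\binom{r+q}{q}\le(33e)^q\le2^{7q}.$$

The first lemma counts points of the cube by bounding the dimension of a space of polynomials, in the manner of Smolensky [14]. The fact about banded matrices which it uses is classical (see [2]).

Let $W(x)$ be an $r\times q$ matrix whose entries are real affine functions of $x\in\mathbb R^r$. Call $x$ a *root* of $W$ if, for some $f\in\mathbb R^q$, it is the unique solution of $W(x)f=0$.

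**Lemma 6.1** *At most $N^2$ points of $\{\pm1\}^r$ lie at $\ell_\infty$-distance less than $1/(2r)$ from a root of $W$.*

**Proof.** Let $\mathcal X$ be the set of these points. For each $\xi\in\mathcal X$, fix a nearby root $x^\xi$ and its vector $f$. For fixed $f$, the root solves a nonsingular linear system, so it varies continuously with the coefficients of $W$. We may therefore perturb $W$ slightly without losing any point of $\mathcal X$.

The $\binom rq$ maximal minors of $W(x)$ have degree at most $q$ and vanish at every root. Put $m=r-q+1$. There are also $\binom rq$ monomials of degree exactly $q$ in $x_1,\ldots,x_m$. Consider the square matrix of the coefficients of these monomials in the minors. We claim that it is nonsingular for generic $W$, and for this one example suffices.

Let $W_{ij}=x_{i-j+1}$ if $1\le i-j+1\le m$, and $W_{ij}=0$ otherwise. The minor on rows $i_1<\cdots<i_q$ has diagonal term $\prod_jx_{i_j-j+1}$, and these terms run once through our monomials. Give $x_i$ the weight $i^2$. By the rearrangement inequality, every other term of a minor has larger total weight than the diagonal term. The coefficient matrix is thus triangular with unit diagonal, which proves the claim.

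We may now assume that the matrix is nonsingular. On the set of roots, each monomial of degree $q$ in $x_1,\ldots,x_m$ then equals a polynomial of total degree at most $q$ whose degree in $x_1,\ldots,x_m$ is less than $q$. By repeated substitution, every polynomial of degree at most $r$ agrees on the roots with one of degree at most $r$ whose degree in $x_1,\ldots,x_m$ is less than $q$. The latter form a space of dimension at most
$$\binom r{q-1}\binom{r+q-1}{q-1}\le N^2 .$$

Finally, let $P_\xi(x)=\prod_i(1+\xi_ix_i)/2$. Expanding the products shows that for $\xi\in\mathcal X$,
$$|P_\xi(x^\xi)-1|+\sum_{\xi'\ne\xi}|P_{\xi'}(x^\xi)|\le\Bigl(1+\frac1{2r}\Bigr)^r-1<1 .$$
Hence the matrix $(P_{\xi'}(x^\xi))_{\xi,\xi'\in\mathcal X}$ is nonsingular. The polynomials $P_\xi$, $\xi\in\mathcal X$, are thus linearly independent on the roots, and $|\mathcal X|\le N^2$. $\square$

**Lemma 6.2** *Let $Y(f)$ be a real matrix with $r$ columns and any finite number of rows, depending linearly on $f\in\mathbb R^q$. Let $\xi$ be a row vector of independent fair signs. With probability at least $1-2^{-11q}$, for every $f$ there is a $y\in\mathbb R^r$ with $\|y\|_1=1$ and*
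$$\|Y(f)y\|_\infty\le2rN\,\|\xi Y(f)\|_\infty .$$

**Proof.** If $Y(f)$ has rank less than $r$, take $y$ in its kernel. So we may assume that some $r\times r$ minor is not identically zero.

For a set $J$ of $r$ rows, the minor $\det Y_J(f)$ is a form of degree $r$ in $q$ variables. These minors therefore span a space of dimension at most $N$. Choose from among them a basis of maximum volume, indexed by a family $\mathcal J$. By Cramer's rule, every minor is a combination of the basis minors with coefficients in $[-1,1]$.

For $J\in\mathcal J$, condition on the signs outside $J$, and define $W$ by
$$(W(x)f)^{\mathsf T}=x\,Y_J(f)+\xi_{J^c}Y_{J^c}(f).$$
By Lemma 6.1, $\xi_J$ is at distance less than $1/(2r)$ from a root with probability at most $N^22^{-r}$. With probability at least $1-N^32^{-r}\ge1-2^{-11q}$, this happens for no $J\in\mathcal J$. Assume that it does not.

Let $Y=Y(f)$ have rank $r$, and choose $J\in\mathcal J$ with $|\det Y_J|$ largest. Every $r\times r$ minor of $Y$ has absolute value at most $N|\det Y_J|$. So $Y_J$ is invertible, and the entries of $YY_J^{-1}$ are at most $N$ in absolute value.

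The point $\xi_J-\xi YY_J^{-1}$ is a root. Hence some column $y'$ of $Y_J^{-1}$ satisfies $|\xi Yy'|\ge1/(2r)$. Then $\|y'\|_1\|\xi Y\|_\infty\ge1/(2r)$ and $\|Yy'\|_\infty\le N$. Take $y=y'/\|y'\|_1$. $\square$

The last lemma passes from $\ell_\infty$ to $\ell_1$ without losing a factor of $n$. It is a standard concentration-and-net argument, of the kind used in [1]. Partition $S$ into blocks of size at most $q$, let $\xi_i$ ($i\in S$) be independent fair signs, and put
$$\Sigma(u)=\sum_{\text{blocks }V}\Bigl|\sum_{i\in V}\xi_iu_i\Bigr| .$$

**Lemma 6.3** *Let $U\subseteq\mathbb R^S$ be a subspace of dimension at most $d$, where $d\geq 1$. There is a union $G$ of blocks, independent of $\xi$ and with $|G|\le80q^4d^3$, such that with probability at least $1-e^{-7q}$,*
$$\|u\|_1\le2\|u_G\|_1+2q\,\Sigma(u)\qquad\text{for all }u\in U.$$

**Proof.** Take an Auerbach basis $\{u^\ell\}$ of $(U,\|\cdot\|_1)$, that is, a basis of unit vectors in which every $u$ has coordinates of absolute value at most $\|u\|_1$. Put $\omega(V)=\sum_\ell\|u^\ell_V\|_1$. Then $\|u_V\|_1\le\omega(V)\|u\|_1$ and $\sum_V\omega(V)\le d$. Let $G$ be the union of the blocks with $\omega(V)>1/(80q^3d^2)$. It has the required size.

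Consider the seminorm
$$\Phi(u)=\|u_G\|_1+q\sum_{V\not\subseteq G}\Bigl|\sum_{i\in V}\xi_iu_i\Bigr|\ \le\ q\|u\|_1 .$$
Fix a unit vector $u\in U$. We have $\mathrm E|\sum_{i\in V}\xi_iu_i|\ge\max_{i\in V}|u_i|\ge\|u_V\|_1/q$, so $\mathrm E\Phi(u)\ge1$. The random terms of $\Phi(u)$ are independent and lie in the intervals $[0,q\,\omega(V)]$, whose squared lengths sum to at most $1/(80qd)$. Hoeffding's inequality [5] gives
$$\Pr(\Phi(u)<3/4)\le e^{-10qd}.$$

The unit sphere of $U$ has a $1/(4q)$-net of at most $(1+8q)^d\le e^{3qd}$ points. So with probability at least $1-e^{-7q}$ we have $\Phi\ge3/4$ on the net, and hence $\Phi\ge1/2$ on the whole sphere. $\square$

## 7 Exact Mixing with $k$ Colors

**Lemma 7.1** *For every chain and every positive integer $q$ there is a $32q$-revealing coloring with at most $3\lceil n/q\rceil$ colors.*

**Proof.** Partition $S$ into $\lceil n/q\rceil$ blocks of size at most $q$, choose random signs $\xi$, and let $r=32q$.

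Fix a block $V$. For $f$ supported on $V$, let $Y(f)$ be the matrix with entries $\pi_i(A^tf)_i$, where $i\in S$ and $0\le t<r$. The columns of all these matrices span a space of dimension at most $qr$. For this space, Lemma 6.3 supplies a set $G$ with $|G|\le80q^7r^3\le r^{10}$.

Call $V$ *good* if the conclusion of Lemma 6.3 holds for this space, and that of Lemma 6.2 holds for the submatrices $Y_G(f)$. A block is bad with probability at most $e^{-7q}+2^{-11q}\le1/q$. Hence we can fix the signs so that the bad blocks contain at most $n/q$ states in all. Give each of these states a color of its own, and color every other state by its block and its sign. This uses at most $3\lceil n/q\rceil$ colors.

If $f$ is supported on a color class of one state, then $\|f\|\le[f]$ and $P=1$ will do. Every other color class lies in a good block. Let $f$ be supported on such a class.

Our coloring refines the partition by block and sign, so every column $u$ of $Y(f)$ has $\Sigma(u)\le[f]$. As $G$ is a union of blocks, it follows that $\|\xi_GY_G(f)\|_\infty\le[f]$. Take $y$ from Lemma 6.2, and let $P(z)=\sum_{t<r}y_tz^t$. Then $|P|=1$, and
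$$\|P(A)f\|=\|Y(f)y\|_1\le2|G|\cdot2rN\,[f]+2q\,[f]\le(4r^{11}2^{7q}+2q)[f]\le8^r[f].$$
In the last step we used $r^{11}\le4^r$ for $r\ge32$. $\square$

**Theorem 7.2** *For every irreducible chain on $n$ states and every $2\le k\le n$, there are a $k$-coloring $c$ and a $c$-rule which achieves $\pi$ exactly from every starting distribution, with mean length*
$$O(T_{\rm mix}\,n/k).$$

**Proof.** For $k<4$ this follows from Corollary 4.3. Otherwise let $q=\lceil n/\lfloor k/4\rfloor\rceil$, so that $\lceil n/q\rceil\le k/4$ and $q\le8n/k$.

Refine the coloring of Lemma 7.1 by giving new, distinct colors to the $\lceil n/q\rceil$ states of largest stationary probability. At most $k$ colors are used, and the coloring is still $32q$-revealing. The states with a color to themselves have total probability at least $1/q$. Theorem 5.2 now gives a rule of mean length $O(qT)$. $\square$

By Theorem 3.2, this bound is best possible up to a constant factor for all $n$ and $k$, and for mixing times of every order of magnitude.

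For an individual chain one may hope for more. Corollary 4.3 gives $O(C)$ with two colors, and $C$ can be much smaller than $nT_{\rm mix}$. We do not know whether $k$ colors always suffice for mean length $O(T_{\rm mix}+C/k)$, a bound which by (3) would contain Theorem 7.2.
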